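# Beyond the Separable Case in Online Classification with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online multiclass classification in which a directed graph determines what the learner observes. We show that, for every class of classifiers and every feedback graph, the noisy problem is barely harder than the separable one. Suppose that some algorithm makes at most $R$ mistakes in expectation on separable sequences of length $T$. Then our algorithm, Sievetron, makes at most $(1+\varepsilon)L_T+\tilde O(R/\varepsilon^2)$ mistakes on every sequence, where $L_T$ is the number of mistakes of the best classifier. The bound holds with high probability against adaptive adversaries. The hidden factor is polylogarithmic in the horizon and the number of labels, and involves no other parameter of the class or the graph. As an application, we find the minimax surrogate regret of linear predictors of norm $B$ in fixed dimension $d$. Up to logarithmic factors, it is $\min\{B^{d/2},\sqrt T\}$ if the graph allows a mistake to go unnoticed, and constant otherwise. Our results are information-theoretic: Sievetron is explicit but not computationally efficient.

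## 1 Introduction

In each round $t$ of online multiclass classification, a learner receives an instance $x_t$, predicts $y_t'\in[K]$, and makes a mistake if $y'_t$ differs from the label $y_t$. Van der Hoeven, Fusco and Cesa-Bianchi (2021) let a directed graph on $[K]$ decide what happens next: the learner sees $y_t$ only if there is an edge from $y'_t$ to $y_t$. The complete graph gives full information, and the graph of self-loops gives bandit feedback. In spam filtering, the prediction "spam" reveals nothing. In label efficient classification, only a special request reveals anything, and each request counts as a mistake.

Those authors measure performance by the surrogate regret, which is the number of mistakes minus the surrogate loss of the best linear predictor of norm at most $B$. Their algorithm Gappletron achieves $O(B\sqrt{\rho KT})$, where $\rho$ is the domination number, and they prove an $\Omega(\sqrt T)$ lower bound for spam filtering. That lower bound uses no noise at all, since its hard sequences are separable. They also ask whether a bandit algorithm can keep the much better guarantees known for separable data while tolerating non-separable data. Both points lead to one question: *does the separable case determine the cost of partial feedback, whatever the class and the graph?*

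There is good reason for doubt. On separable data, a learner can stop exploring once its observations determine the label. A single noisy label invalidates this reasoning, and in spam filtering the learner would never find out. The usual remedy is to explore at a fixed rate, which costs $\sqrt T$ however easy the separable problem is.

We show that the answer is nevertheless yes. Let $\mathrm{Sep}_T$ be the optimal expected number of mistakes on separable sequences, for a given class and graph. We construct an algorithm whose number of mistakes satisfies, with high probability on every sequence,

$$\mathcal M_T\le(1+\varepsilon)L_T+\tilde O\!\left(\frac{1+\mathrm{Sep}_T}{\varepsilon^2}\right).\tag{1}$$

For constant $\varepsilon$, the additive term is optimal up to logarithmic factors *for each class and each graph*. We pay no extra factor of $K$, $\rho$, or the dimension of the class. Moreover, $\mathrm{Sep}_T$ concerns expected mistakes on sequences fixed in advance, whereas (1) holds against adaptive adversaries.

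The gap between surrogate and zero-one losses absorbs the factor $1+\varepsilon$. Bounding the surrogate regret therefore reduces to a separable problem, which we solve for linear predictors in fixed dimension. The lower bound of van der Hoeven et al. (2021) uses about $\sqrt T$ dimensions. We show that for fixed dimension and norm, the surrogate regret is polylogarithmic in $T$ on every feedback graph. Table 1 summarizes the results.

| | Upper bound | Lower bound |
|---|---|---|
| Any class and graph: $\mathcal M_T-(1+\varepsilon)L_T$ | $(1+\mathrm{Sep}_T)/\varepsilon^2$ | $\mathrm{Sep}_T$ always, and $\mathrm{Sep}_T(\varepsilon^{-2}+\log T)$ for some classes |
| Surrogate regret, some mistakes unnoticed | $\min\{B^{d/2},\sqrt T\}$ | $\min\{B^{d/2},\sqrt T\}$ |
| Surrogate regret, all mistakes noticed | $1$ | |

*Table 1: Upper bounds omit logarithmic factors. The last two rows concern linear predictors with $d$ and $K$ fixed.*

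**Additional related work.** The surrogate gap was first exploited by van der Hoeven (2020). Sakaue et al. (2024) and Shibukawa et al. (2025) extend it to structured prediction, and the latter obtain $O(\sqrt{KT})$ surrogate regret with bandit feedback.

For general classes, Ben-David et al. (2009) reduce agnostic to separable online learning under full information. Results for partial feedback treat one graph at a time. For bandits, Filmus et al. (2024) prove a mistake bound of order $K(\mathrm{Ldim}+L_T)$, where $\mathrm{Ldim}$ is the Littlestone dimension. Allen-Zhu et al. (2018) prove a small-loss bound for finite classes $\mathcal H$ whose overhead scales with $K\log|\mathcal H|$. For spam filtering, also called apple tasting (Helmbold et al., 2000), Raman et al. (2024) determine the separable rates and prove an agnostic regret bound of order $\sqrt{\mathrm{Ldim}\cdot T\log T}$. Without features, Alon et al. (2015) classify graphs by their minimax regret, and Lee et al. (2020) and Zhang et al. (2026) study small-loss bounds. We know of no earlier bound for general graphs that matches the optimal separable bound of each class.

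Several of our ingredients are borrowed. Helmbold et al. (2000) extract deterministic learners from randomized apple tasting learners, and our blocks of repeated examples follow the lower bound of van der Hoeven et al. (2021). Guessing the rounds on which a conservative learner updates is due to Ben-David et al. (2009). Our forecasts are chosen by the minimax argument of Sandroni (2003) and Vovk and Shafer (2005). Our exploration distribution is a log-optimal portfolio (Cover and Thomas, 2006), in the spirit of Dudík et al. (2011). Learners that declare themselves unsure appear in Li et al. (2011) and Sayedi et al. (2010), and Hanneke et al. (2026) use label lists in bandit PAC learning. The main new ingredient is the family of sieves in Section 2.

**Notation.** A feedback graph $\mathcal G$ is a directed graph on $[K]$ in which every node has an incoming edge. We write $\mathrm{in}(y)$ and $\mathrm{out}(y)$ for the neighbourhoods of $y$. The learner observes $y_t$ if $y_t\in\mathrm{out}(y'_t)$, and the symbol $\perp$ otherwise. The game lasts at most $T$ rounds. An adaptive adversary may choose $(x_t,y_t)$ using everything that happened before round $t$. We assume $K,T\ge2$ and $\delta\le1/2$, and put $\Lambda=\ln(KT/\delta)\ge 2$.

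A class $\mathcal H$ is a nonempty set of maps $h:\mathcal X\to[K]\cup\{\ast\}$. The value $\ast$ always counts as an error, which lets us express margin conditions. We put
$$\mathcal M_T=\sum_t\mathbb 1[y'_t\ne y_t],\qquad L_T=\min_{h\in\mathcal H}\sum_t\mathbb 1[h(x_t)\ne y_t].$$
A sequence is *separable* if $L_T=0$. We let $\mathrm{Sep}_T(\mathcal H,\mathcal G)$ be the infimum, over randomized algorithms, of the worst-case value of $\mathbb E[\mathcal M_T]$ on fixed separable sequences of length at most $T$.

**Silent mistakes.** A label $y\ne z$ is *silent* for $z$ if neither $y$ nor $z$ belongs to $\mathrm{out}(z)$. We then call $(z,y)$ a *silent pair*. A learner that predicts $z$ cannot distinguish these two labels. All other labels $y\neq z$ are *loud* for $z$. Predicting $z$ always reveals whether the label is loud for $z$. Predicting an in-neighbour of $z$ always reveals whether the label equals $z$.

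## 2 Sievetron

Let $\mathcal A$ be an algorithm that makes at most $R\ge1$ mistakes in expectation on every fixed separable sequence of length at most $T$. We extend it arbitrarily to histories that are too long or cannot occur. Sievetron has one parameter $\gamma$, a power of $1/2$. We assume that, for a small absolute constant $c_0$,

$$\gamma\le c_0/\Lambda\qquad\text{and}\qquad 12R\le\gamma^2T.\tag{2}$$

The algorithm forecasts the label, usually predicts the most likely one, and sometimes explores. Its components are defined below.

> **Algorithm 1: Sievetron**
>
> **Require:** $\mathcal G$, $\mathcal A$, $R$, $T$, $\gamma$. **For** $t=1,\dots,T$:
>
> 1. Obtain $x_t$ and draw a forecast $P_t\sim\nu_t$, where $\nu_t$ is given by (5).
> 2. Set $\hat y_t=\arg\max_yP_t(y)$ and $q_t=1-P_t(\hat y_t)$.
> 3. If $q_t>1/4$, the round is *uncertain*. Set $p_t=\gamma$ and $\pi_t=\frac12(\pi_t^\star+\mu_t)$.
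> 4. Otherwise, let $\pi_t$ be the point mass on an in-neighbour of $\hat y_t$. If $q_t\le\gamma$, send the round through the sieves. If sieve $p$ keeps it, the round is *quiet* and $p_t=p$. In all remaining cases, the round is *watched* and $p_t=\gamma^2$.
> 5. Draw $\zeta_t\sim\mathrm{Bernoulli}(p_t)$. Predict $y'_t\sim\pi_t$ if $\zeta_t=1$, and $y'_t=\hat y_t$ otherwise.
> 6. Observe the feedback, and update the tests and the sieves.

**Block costs.** A *memory* $S$ is a finite sequence of labelled examples. Run $\mathcal A$ on $m$ consecutive copies of each example of $S$, followed by $m$ copies of $(x,y)$. The *cost* $c_m(S,x,y)$ is the expected number of mistakes in this last block. It is a deterministic function of its arguments. Define the *list*
$$A_m(S,x)=\{y: c_m(S,x,y)<m/2\}.$$
We use $\mathcal A$ only through these costs, whose main properties are the following.

**Lemma 1.** *Let $m\geq1$ be an integer.*

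*(a) Suppose that $S$ is separable, that each of its examples has cost at least $\tau>0$ given the preceding ones, and that $m(R/\tau+1)\le T$. Then these costs sum to at most $R$.*

*(b) We have $|A_1(S,x)|\le1$. There is a distribution $\mu$ on $[K]$ such that $\mu(\mathrm{in}(y))\ge1/(4m)$ for all $y\in A_m(S,x)$.*

*(c) If $y$ is silent for $z$ and $c_m(S,x,z)<1/2$, then $c_m(S,x,y)\ge m/2$.*

*Proof.* (a) The costs of a prefix with at most $T/m$ examples sum to the expected number of mistakes of $\mathcal A$ on a separable sequence of length at most $T$. They therefore sum to at most $R$. A prefix with $\lfloor R/\tau\rfloor+1$ examples would contradict this. So $|S|\le R/\tau$, and the observation applies to $S$ itself.

(b) A label in $A_1(S,x)$ is predicted with probability greater than $1/2$, so there is at most one. For general $m$, run the last block with feedback $\perp$ in every round, and let $a_1,\dots,a_m$ be the predictions. If $y$ lies outside $\bigcup_i(\{a_i\}\cup\mathrm{out}(a_i))$, then this is the true run for label $y$, and it has $m$ mistakes. Hence each $y\in A_m(S,x)$ lies in the union with probability at least $1/2$. Pick $i$ uniformly, and output either $a_i$ or a fixed in-neighbour of $a_i$ with equal probability. The law $\mu$ of this output has the required property.

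(c) With probability greater than $1/2$, the algorithm predicts $z$ throughout the block labelled $z$ and sees only $\perp$. With the same random seed, it does the same when the block is labelled $y$. ∎

**Exploration on uncertain rounds.** Let $m_0=\lfloor2R\rfloor+1\le3R$, and let $\mu_t$ be the distribution from Lemma 1(b) for $A_{m_0}(\emptyset,x_t)$. All forecasts will have full support. Let $\pi_t^\star$ maximize $\sum_yP_t(y)\ln\pi(\mathrm{in}(y))$ over distributions $\pi$ on $[K]$, and write $o_t(y)=\pi_t(\mathrm{in}(y))$.

The first-order optimality condition for $\pi_t^\star$, together with $\pi_t\ge\pi_t^\star/2$, gives $\sum_{y\in\mathrm{out}(a)}P_t(y)/o_t(y)\le2$ for every node $a$. Taking $a\in\mathrm{in}(y)$, or averaging over $a\sim\mu$ from Lemma 1(b), we obtain for all $y$, $m$ and $S$

$$P_t(y)\le2o_t(y),\qquad\sum_{y\in A_m(S,x_t)}\frac{P_t(y)}{o_t(y)}\le8m.\tag{3}$$

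If $y=h(x_t)$ for some $h\in\mathcal H$, then $c_{m_0}(\emptyset,x_t,y)\le R<m_0/2$. Every such label therefore satisfies

$$o_t(y)\ge1/(24R).\tag{4}$$

**Tests.** A *script* is a partial map $\sigma:[T]\to[K]$, and $|\sigma|$ is the size of its domain. Let $A_t^{m,\sigma}=A_m(S,x_t)$, where $S$ consists of the examples $(x_s,\sigma(s))$ with $s<t$ in the domain of $\sigma$. For each *scale* $k\in\{1,2,4,\dots\}$ with $k\le R/\gamma$, put
$$D_{t,k}=\{y:\tfrac1{2k}<o_t(y)\le\tfrac1k\},\qquad m_k=\max\{1,\gamma k\},\qquad\lambda_k=\min\{1,\gamma k\}.$$

A *test* compares the frequency of an event $y_t\in Y_t$ with its forecast probability. It has a range $b$ and an accuracy $\lambda$. We use the tests below for all scales $k$ and all scripts $\sigma$. On inactive rounds $Y_t=\emptyset$, and tests without a script have $|\sigma|=0$.

| Test | Active rounds | $Y_t$ | $b$ | $\lambda$ |
|---|---|---|---|---|
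| T1$(k,\sigma)$ | uncertain | $A_t^{m_k,\sigma}\cap D_{t,k}$ | $2k/\gamma$ | $\lambda_k$ |
| T2$(k)$ | uncertain | $\{\hat y_t\}\cap D_{t,k}$ | $2k/\gamma$ | $\lambda_k$ |
| T3$(\sigma)$ | watched, with $\hat y_t\notin A_t^{1,\sigma}$ | $[K]\setminus\{\hat y_t\}$ | $\gamma^{-2}$ | $1/2$ |
| T4 | watched | $[K]\setminus\{\hat y_t\}$ | $\gamma^{-2}$ | $1/2$ |
| T5$(\sigma)$ | quiet, with $\hat y_t\notin A_t^{1,\sigma}$ | labels loud for $\hat y_t$ | $2$ | $1/2$ |

Each test has an observable estimate $Z_t\in[0,b]$ whose mean, given the past and $(x_t,y_t,P_t)$, is $\mathbb 1[y_t\in Y_t]$. For T1–T2, T3–T4 and T5 respectively, it is
$$\frac{\zeta_t\mathbb 1[y_t\in Y_t\cap\mathrm{out}(y'_t)]}{\gamma\,o_t(y_t)},\qquad\frac{\zeta_t\mathbb 1[y_t\in Y_t]}{\gamma^2},\qquad\frac{(1-\zeta_t)\mathbb 1[y_t\in Y_t]}{1-p_t}.$$
Define
$$\phi_t^\pm(u)=\exp\!\Big(\frac\lambda{3b}\Big(\pm(Z_t-u)-\frac\lambda3u\Big)\Big),\qquad W_t=\sum_{\text{tests}}(KT)^{-|\sigma|}\sum_\pm\prod_{s\le t}\phi_s^\pm\big(P_s(Y_s)\big).$$

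Let $F_t(P,y)$ be the conditional expectation of $W_t$ if the forecast is $P$ and the label is $y$. The learner can compute this function before choosing its forecast. Fix a finite set $\mathcal P$ of full-support distributions such that every distribution on $[K]$ is within $\ell_1$ distance $1/T$ of one of them. The forecast is drawn from

$$\nu_t\in\arg\min_{\nu\text{ on }\mathcal P}\ \max_y\ \mathbb E_{P\sim\nu}\big[F_t(P,y)\big].\tag{5}$$

**Lemma 2.** *With probability at least $1-\delta/2$, every test satisfies*
$$\Big|\sum_t\mathbb 1[y_t\in Y_t]-\sum_tP_t(Y_t)\Big|\le\lambda\sum_tP_t(Y_t)+O\Big(\frac b\lambda\Lambda(1+|\sigma|)\Big).$$

**Sieves.** The tests cannot control silent mistakes at low exploration rates. The relevant script has up to $2R$ entries, and learning it from observations made at rate $p$ costs about $R/p$ mistakes.

A sieve instead builds memories from the learner's own guesses, sampled at rate $\gamma p$. If the guess or the comparator errs on $X$ rounds, such a sample needs only about $\gamma pX$ corrections. Learning them at rate $p$ costs about $\gamma X$ mistakes, however small $p$ is.

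Let $p_0$ be the smallest power of $1/2$ that is at least $3R/T$. There is one sieve for each $p\in\{p_0,2p_0,\dots,\gamma^2/2\}$. A round visits the sieves in increasing order of $p$ until one of them keeps it. Sieve $p$ uses
$$m=1/p,\qquad\alpha=\gamma p,\qquad\beta=p^2/\gamma+\gamma p/R\le2\alpha.$$
It maintains a mass on each memory, starting with unit mass on the empty one. Let $S\oplus(x,y)$ be $S$ with $(x,y)$ appended if $c_m(S,x,y)\ge1/2$, and $S$ otherwise. When round $t$ reaches the sieve, a memory $S$ is *unsure* if $c_m(S,x_t,\hat y_t)\ge1/2$. The sieve proceeds as follows.

1. If the unsure memories hold at least a fraction $\gamma$ of the mass, it *passes* the round and multiplies their masses by $e^{-\beta}$.
2. Otherwise it *keeps* the round. If $\zeta_t=1$ and the feedback shows that $y_t\ne\hat y_t$, the round is *caught*, and the masses of the unsure memories are doubled.
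3. In either case, each memory $S$ of mass $v$ then branches. It gives mass $(1-\alpha)v$ to $S$, mass $\alpha v$ to $S\oplus(x_t,\hat y_t)$, and mass $\alpha v/(KT)$ to $S\oplus(x_t,y)$ for each $y\ne\hat y_t$.

Given $h\in\mathcal H$, call round $t$ *clean* if $h(x_t)=y_t$. Call it *right* if $\hat y_t=y_t$, and *wrong* otherwise. A wrong round is *silent* or *loud* according to whether $y_t$ is silent or loud for $\hat y_t$. A round that is not both clean and right is an *exception*. Let $X$ be the number of exceptions, and put
$$\Gamma=\gamma X+R/\gamma^2.$$

**Lemma 3.** *With probability at least $1-\delta/4$, the following holds for every $h\in\mathcal H$ and every sieve $p$. If the sieve passes $n_{\rm pass}$ rounds and keeps $n_{\rm sil}$ clean silent rounds, then*
$$p\,n_{\rm pass}+n_{\rm sil}=O(\Lambda\Gamma).$$

Lemmas 2 and 3 are proved in Appendix A.

## 3 Mistake Bounds that Hold with High Probability

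Our main result is the following. Its proof is in Appendix B.

**Theorem 1.** *Fix any feedback graph, any class $\mathcal H$, and any $\varepsilon\in(0,1]$. Suppose that $\mathcal A$ makes at most $R\ge1$ mistakes in expectation on every fixed separable sequence of length at most $T$. Then, against any adaptive adversary, Sievetron with $\gamma=\Theta(\varepsilon/\Lambda^2)$ satisfies*
$$\mathcal M_T\le(1+\varepsilon)L_T+O\!\left(\frac{R\ln^6(KT/\delta)}{\varepsilon^2}\right)$$
*with probability at least $1-\delta$. The hidden constants are absolute.*

If the second condition in (2) fails, the bound exceeds $T$ and any predictions satisfy it. Taking $R=1+\mathrm{Sep}_T(\mathcal H,\mathcal G)$ gives (1), and taking $\delta=1/T$ gives the bound in expectation.

The algorithm does not need to know $L_T$, or whether the data are separable. If an upper bound $L\ge L_T$ is known, tuning $\varepsilon$ gives the ordinary regret bound
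$$\mathcal M_T-L_T=\tilde O\big(R^{1/3}L^{2/3}+R\big).$$

The proof uses only that separability is preserved when examples are deleted or repeated in place. It therefore also covers comparators that switch between classifiers a bounded number of times, with $R$ defined accordingly.

## 4 Surrogate Regret Bounds

Let $\mathcal F$ be any class of score functions $f:\mathcal X\to\mathbb R^K$, with margins $\mathrm{mar}_f(x,y)=f_y(x)-\max_{k\ne y}f_k(x)$. We identify $f$ with the classifier that outputs $y$ if $\mathrm{mar}_f(x,y)\ge1$, and $\ast$ if there is no such label. We consider surrogate losses satisfying

$$\ell(f,x,y)\ge\max\big\{0,\ \min\{1-2z,\ 1-z/2\}\big\},\qquad z=\mathrm{mar}_f(x,y).\tag{6}$$

The hinge loss, the smooth hinge loss and the base-2 logistic loss all satisfy (6). For the last of these, use $\log_2(1+e^{-z})\ge1-z/(2\ln2)$. Let
$$\mathcal F^+=\{12Kf+2e_k: f\in\mathcal F,\ k\in[K]\},$$
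where $e_k$ is the $k$-th basis vector.

**Theorem 2.** *For any $\mathcal G$, any $\mathcal F$ and any loss satisfying (6), Sievetron can be run so that, with probability at least $1-\delta$,*
$$\mathcal M_T\le\inf_{f\in\mathcal F}\sum_t\ell(f,x_t,y_t)+O\Big(K^2\Lambda^6\big(1+\mathrm{Sep}_T(\mathcal F^+,\mathcal G)\big)\Big).$$

The hinge and smooth hinge losses vanish on separable data. Their minimax surrogate regret is therefore at least $\mathrm{Sep}_T(\mathcal F,\mathcal G)$, so it is bounded on both sides by separable quantities.

Now let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal F_B=\{x\mapsto Ux:\|U\|_F\le B\}$.

**Theorem 3.** *Let $d\ge2$ and $B\ge24$. For any feedback graph and any loss satisfying (6), Sievetron can be run so that, with probability at least $1-\delta$, its surrogate regret against $\mathcal F_B$ is*
$$O_{d,K}\Big(\Lambda^6\min\big\{B^{d/2},\ \sqrt T\log B\big\}\Big).$$
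*If the graph has no silent pair, the bound improves to $O_{d,K}(\Lambda^6\log B)$.*

Both theorems are proved in Appendix C.

## 5 Lower Bounds

The first bound of Theorem 3 is tight, up to logarithmic factors, for every graph with a silent pair.

**Theorem 4.** *Let $d\ge2$ and $B\ge24$, and suppose that $\mathcal G$ has a silent pair. Then*
$$\mathrm{Sep}_T(\mathcal F_B,\mathcal G)=\Omega_d\big(\min\{B^{d/2},\sqrt T\}\big).$$
*The same lower bound holds for the worst-case expected surrogate regret with the hinge or smooth hinge loss.*

In Theorem 1, neither the factor $\varepsilon^{-2}$ nor a logarithmic dependence on $T$ can be removed.

**Theorem 5.** *Consider binary label efficient classification with the class of all labellings of $n$ points, for which $\mathrm{Sep}_T\le n$. Let $\varepsilon\le1/32$. Suppose that an algorithm satisfies $\mathbb E[\mathcal M_T]\le(1+\varepsilon)L_T+\Delta$ on all sequences of length at most $T$. Then:*

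*(a) $\Delta=\Omega(n/\varepsilon^2)$ if $T\ge n/\varepsilon^3$;*

*(b) $\Delta=\Omega(n\log T)$ if $T\ge\max\{n,64\}^4$.*

The proofs are in Appendix D.

## 6 Future work

Sievetron sums over exponentially many scripts and memories. A polynomial-time reduction for all classes is unlikely, since it would turn Gaussian elimination into an algorithm for predicting noisy parities. It remains open which classes admit an efficient version.

We have not optimized the power of $\Lambda$, and we do not know whether $\log K$ can be removed. We also do not know whether one algorithm can satisfy Theorem 1 for all $\varepsilon$ at once.

## A Details of Section 2 (Sievetron)

In Appendices A and B, the constants in $O(\cdot)$ are absolute and do not depend on $c_0$.

### Proof of Lemma 2

If $Z\in[0,b]$ has mean $u$ and $|s|\le1$, convexity gives
$$\mathbb E\,e^{sZ/b}\le1+(e^s-1)u/b\le\exp\big((s+s^2)u/b\big).$$
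Taking $s=\pm\lambda/3$ shows that $\mathbb E\,\phi_t^\pm(u)\le1$ whenever $Z_t$ has mean $u$. Also, $\phi_t^\pm(u)\le2$ for $u\in[0,1]$, so $0\le F_t\le2W_{t-1}$.

If the forecast is $P$ and the label is drawn from $P$, then $Z_t$ has mean $P(Y_t)$. Hence $\sum_yP(y)F_t(P,y)\le W_{t-1}$ for every $P\in\mathcal P$. Given any distribution $P'$ on labels, the nearest $P\in\mathcal P$ therefore satisfies
$$\sum_yP'(y)F_t(P,y)\le(1+2/T)W_{t-1}.$$
By von Neumann's minimax theorem, the value of (5) is at most $(1+2/T)W_{t-1}$. Thus $\mathbb E W_T\le e^2W_0$ against any adversary.

Define $W'_t$ like $W_t$, with $\mathbb 1[y_s\in Y_s]$ in place of $P_s(Y_s)$. The estimates are unbiased, so $\mathbb EW'_T\le W_0$. There are $O(\Lambda)$ scales, and $\sum_\sigma(KT)^{-|\sigma|}=(1+1/T)^T\le e$, so $W_0=O(\Lambda)$. By Markov's inequality, with probability at least $1-\delta/2$, both $\ln W_T$ and $\ln W_T'$ are at most $O(\Lambda)$.

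Fix a test, and write $n=\sum_t\mathbb 1[y_t\in Y_t]$, $\bar n=\sum_tP_t(Y_t)$ and $z=\sum_tZ_t$. Each summand of $W_T$ or $W'_T$ is at most the whole sum. Hence, for some $\kappa=O(b\Lambda(1+|\sigma|)/\lambda)$,
$$|z-\bar n|\le\tfrac\lambda3\bar n+\kappa,\qquad|z-n|\le\tfrac\lambda3n+\kappa.$$
It follows that $|n-\bar n|\le\frac\lambda3(2\bar n+|n-\bar n|)+2\kappa$. Since $\lambda\le1$, this gives $|n-\bar n|\le\lambda\bar n+3\kappa$. ∎

### Proof of Lemma 3

Fix a sieve $p$. All sums and products below run over rounds that reach it. Since $m(2R+1)\le3R/p_0\le T$, Lemma 1(a) applies with $\tau=1/2$.

**Paths.** Describe a sequence of branching choices by $g=(g_t)$. Here $g_t=0$ stands for the branch $S$, and $g_t=y$ for the branch $S\oplus(x_t,y)$. Let $v(g)$ be the product of the corresponding factors $1-\alpha$, $\alpha$ and $\alpha/(KT)$. Let $u_t(g)\in\{0,1\}$ indicate that the memory of $g$ is unsure in round $t$. It depends only on the choices before round $t$. The final total mass is
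$$\Phi=\sum_gv(g)\prod_{t\text{ caught}}2^{u_t(g)}\prod_{t\text{ passed}}e^{-\beta u_t(g)}.$$

Branching multiplies the total mass by at most $1+1/T$. A caught round multiplies it by at most $1+\gamma$. A passed round multiplies it by at most $1-\gamma(1-e^{-\beta})\le e^{-\gamma\beta/2}$. If $n_c$ rounds are caught, then

$$\ln\Phi\le1+\gamma n_c-\tfrac12\gamma\beta\,n_{\rm pass},\tag{7}$$

and the total mass never exceeds $\exp(1+\gamma n_c)$.

**The good event.** Define
$$V=\sum_gv(g)\prod_{t\text{ kept and wrong}}\big(e^{p/2}\,2^{-\zeta_t}\big)^{u_t(g)}.$$
On a kept round, $\zeta_t$ is Bernoulli$(p)$ given the past and $(x_t,y_t,P_t)$. Hence $\mathbb E\,2^{-\zeta_t}\le e^{-p/2}$ and $\mathbb E\,e^{\zeta_t}\le e^{2p}$. It follows that $\mathbb EV\le e$ and $\mathbb E\exp(n_c-2pn_w)\le1$, where $n_w\le X$ counts the kept wrong rounds.

There are at most $T$ sieves. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ all of them satisfy

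$$\ln V\le O(\Lambda),\qquad n_c\le2pn_w+O(\Lambda).\tag{8}$$

This event does not involve $h$. From now on, fix a play of the game that satisfies (8), and fix any $h\in\mathcal H$.

**A random clean path.** Let $Q$ be the following product distribution on paths. On a clean round, $g_t=y_t$ with probability $\alpha$, and $g_t=0$ otherwise. On all other rounds, $g_t=0$.

Consider the contribution of each round to $\mathbb E_Q\ln(Q/v)$. A clean right round contributes $0$. A clean wrong round contributes $\alpha\ln(KT)$. Any other round contributes $-\ln(1-\alpha)\le2\alpha$. So $\mathbb E_Q\ln(Q/v)\le\alpha\Lambda X$.

Under $Q$ the memory is separable, so its costs sum to at most $R$ by Lemma 1(a). Write $\bar u_t=\mathbb E_Qu_t$, and note that $g_t$ is independent of $u_t$. A clean right round with $u_t=1$ and $g_t\ne0$ adds cost at least $1/2$. By Lemma 1(c), a clean silent round with $u_t=0$ and $g_t\ne0$ adds cost at least $m/2$. Taking expectations gives

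$$\sum_t\bar u_t\le X+\frac{2R}\alpha,\qquad\sum_{t\text{ clean and silent}}(1-\bar u_t)\le\frac{2R}{m\alpha}=\frac{2R}\gamma.\tag{9}$$

For any function $f$, Jensen's inequality gives

$$\ln\sum_{g\in\operatorname{supp}Q}v(g)e^{f(g)}\ge\mathbb E_Qf-\mathbb E_Q\ln(Q/v).\tag{10}$$

Apply (10) to $\Phi$ and to $V$, and add the results. The terms containing $\ln2$ cancel, because the caught rounds are exactly the kept wrong rounds with $\zeta_t=1$. Using (7), (8), (9) and $\beta\le2\alpha$, we obtain

$$\frac p2\sum_{t\text{ kept and wrong}}\bar u_t+\frac{\gamma\beta}2n_{\rm pass}\le O\big(\Lambda(\alpha X+1)\big)+\frac{2\beta R}\alpha.\tag{11}$$

**Passed rounds.** The two terms in the definition of $\beta$ give $p\alpha/(\gamma\beta)\le\gamma$ and $p/(\gamma\beta)\le R/\gamma^2$. Multiplying (11) by $2p/(\gamma\beta)$ therefore gives $p\,n_{\rm pass}=O(\Lambda\Gamma)$.

**Silent rounds.** We have $\beta R/(\alpha p)=R/\gamma^2+1/p$. So (9) and (11) give
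$$n_{\rm sil}\le\frac{2R}\gamma+\sum_{t\text{ kept and wrong}}\bar u_t=O\big(\Lambda(\Gamma+1/p)\big).$$
This suffices if $1/p\le\Gamma$.

Suppose instead that $1/p>\Gamma$. Then $\alpha X<1$ and $m>R/\gamma^2>2R$. We claim that $n_{\rm sil}=0$. Let $t$ be a clean silent round that reaches the sieve. Define $Q'$ on the rounds before $t$ like $Q$, except that $g_s=0$ on every exception. Then $\mathbb E_{Q'}\ln(Q'/v)\le2\alpha X$, and the first bound in (9) holds for $Q'$ by the same argument.

Every memory in the support of $Q'$ is unsure in round $t$. Otherwise, by Lemma 1(c), appending $(x_t,y_t)$ would give a separable memory with cost at least $m/2>R$, contradicting Lemma 1(a). By (10) applied to $Q'$, these memories have total mass at least
$$\exp\big(-2\alpha X-\beta X-2\beta R/\alpha\big)\ge e^{-8},$$
where we used $\beta\le2\alpha$ and $\beta R/\alpha=pR/\gamma^2+1\le2$. By (8) and (2), the total mass of all memories is at most $\exp(1+2\alpha X+O(\gamma\Lambda))\le e^4$ when $c_0$ is small. The unsure fraction is thus at least $e^{-12}\ge\gamma$, and the sieve passes round $t$. ∎

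## B Details of Section 3 (Mistake bounds that hold with high probability)

Since $\exp\big(\sum_t(\zeta_t-2p_t)\big)$ has expectation at most $1$, with probability at least $1-\delta/4$ we have

$$\sum_t\zeta_t\le2\sum_tp_t+O(\Lambda).\tag{12}$$

Fix a play in which (12) and the conclusions of Lemmas 2 and 3 hold. Let $h$ attain $L_T$, and let $\hat M$ be the number of wrong rounds. Then
$$\hat M-L_T=\sum_tr_t,\qquad\text{where}\quad r_t=\mathbb 1[t\text{ clean}]-\mathbb 1[t\text{ right}].$$
We show that $\sum_tr_t$ and $\sum_tp_t$ are both at most $O(\Lambda^2\Gamma)$.

**The scripts of $h$.** For each integer $m\le R$, build a script $\sigma_m$ in order of time. Set $\sigma_m(t)=y_t$ whenever $t$ is clean and $y_t\notin A_t^{m,\sigma_m}$, and call such a round an *$m$-miss*. Lemma 1(a) with $\tau=m/2$ applies, because $2R+m\le T$. It shows that there are $|\sigma_m|\le2R/m$ such rounds.

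**Uncertain rounds.** Let $N$ be their number, and let $\Sigma\le3N/4$ be the sum of $P_t(\hat y_t)$ over them. By (4), the label of a clean uncertain round lies in $D_{t,k}$ for some scale $k\le24R\le R/\gamma$. The round is then either an $m_k$-miss or is counted by T1$(k,\sigma_{m_k})$.

Since $\lambda_km_k=\gamma k$ and $m_k\le R$, this test has
$$\frac b\lambda(1+|\sigma_{m_k}|)\le\frac{2k}{\gamma\lambda_k}\cdot\frac{3R}{m_k}=\frac{6R}{\gamma^2}.$$
We bound its forecast probabilities with (3).

- If $k>1/\gamma$, then $P_t(Y_t)\le8m_k/k=8\gamma$.
- If $k\le1/\gamma$, then $m_k=1$. The sets $Y_t$ for these scales are disjoint subsets of $A_t^{1,\sigma_1}$, which has at most one element. Their probabilities thus sum to at most $P_t(\hat y_t)$. Moreover, $\lambda_kP_t(Y_t)\le\gamma k\cdot2/k=2\gamma$.

Summing Lemma 2 over the $O(\Lambda)$ scales gives

$$\#\{\text{clean uncertain rounds}\}\le\Sigma+O(\Lambda\gamma N+\Lambda^2R/\gamma^2).\tag{13}$$

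Next, apply Lemma 2 to T2$(k)$ for $k\le1/\gamma$. These tests have $b/\lambda=2/\gamma^2$ and $\lambda_kP_t(Y_t)\le2\gamma$. If $\hat y_t$ lies in none of these scales, then $o_t(\hat y_t)\le\gamma/2$, so $P_t(\hat y_t)\le\gamma$ by (3). Hence

$$\#\{\text{right uncertain rounds}\}\ge\Sigma-O(\Lambda\gamma N+\Lambda^2/\gamma^2).\tag{14}$$

The left side of (13) is at least $N-X$. Since $\Sigma\le3N/4$ and $\Lambda\gamma\le c_0$, we get $N=O(X+\Lambda^2R/\gamma^2)$, and so $\Lambda\gamma N=O(\Lambda^2\Gamma)$. By (13) and (14), the uncertain rounds contribute at most $O(\Lambda^2\Gamma)$ to $\sum_tr_t$. They contribute $\gamma N=O(\Lambda^2\Gamma)$ to $\sum_tp_t$.

**Watched rounds.** Let $I_t=\mathbb 1[\hat y_t\notin A_t^{1,\sigma_1}]$. A clean wrong round with $I_t=0$ is a $1$-miss, because the list has at most one element. A clean right round with $I_t=1$ is also a $1$-miss. Therefore
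$$r_t\le\mathbb 1[t\text{ is a }1\text{-miss}]+I_t\big(2\cdot\mathbb 1[t\text{ wrong}]-1\big).$$
On watched rounds $q_t\le1/4$. Lemma 2 for T3$(\sigma_1)$ then gives, with sums over watched rounds,
$$\sum_tI_t\mathbb 1[t\text{ wrong}]\le\tfrac12\sum_tI_t+O(\Lambda R/\gamma^2).$$
So the watched rounds contribute at most $O(\Lambda R/\gamma^2)$ to $\sum_tr_t$.

**Quiet rounds.** Here we use $r_t\le\mathbb 1[t\text{ clean and wrong}]$. A clean loud quiet round is either a $1$-miss or is counted by T5$(\sigma_1)$. Each active round of that test is an exception or a $1$-miss, and has $P_t(Y_t)\le q_t\le\gamma$. By Lemma 2, the number of clean loud quiet rounds is at most
$$2R+2\gamma(X+2R)+O(\Lambda R)=O(\Lambda\Gamma).$$
There are $O(\Lambda)$ sieves, so Lemma 3 bounds the number of clean silent quiet rounds by $O(\Lambda^2\Gamma)$.

**Remaining exploration.** Rounds with $\gamma<q_t\le1/4$ are watched and have $p_t=\gamma^2\le\gamma q_t$. By Lemma 2 for T4, the sum of $q_t$ over watched rounds is at most $2X+O(\Lambda/\gamma^2)$. These rounds thus contribute $O(\Lambda\Gamma)$ to $\sum_tp_t$.

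A round with $q_t\le\gamma$ either has $p_t=p_0$ or was passed by sieve $p_t/2$. Since $p_0T\le6R$, Lemma 3 shows that these rounds contribute $O(\Lambda^2\Gamma)$ to $\sum_tp_t$.

**Conclusion.** Let $M'=\hat M+\sum_t\zeta_t$. Then $\mathcal M_T\le M'$ and $X\le L_T+M'$. Combining the bounds above with (12), there is an absolute constant $C$ such that
$$M'\le L_T+C\Lambda^2\big(\gamma(L_T+M')+R/\gamma^2\big).$$
We may assume $C\ge1/c_0$. Let $\gamma$ be the largest power of $1/2$ with $C\Lambda^2\gamma\le\varepsilon/4$, so that the first condition in (2) holds. Since $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$, rearranging gives
$$M'\le(1+\varepsilon)L_T+O(R\Lambda^6/\varepsilon^2).\qquad∎$$

## C Details of Section 4 (Surrogate regret bounds)

### Proof of Theorem 2

Fix $f$ and $(x,y)$, and let $z=12K\,\mathrm{mar}_f(x,y)$. The margin of $12Kf+2e_k$ is $z+2$ if $k=y$, and at least $z-2$ otherwise. Let $e$ be the fraction of $k\in[K]$ for which this margin is below $1$. By (6), there are three cases:

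- If $z\ge3$, then $e=0$.
- If $-1\le z<3$, then $e\le1-1/K$ and $\ell\ge1-1/(2K)$.
- If $z<-1$, then $e\le1$ and $\ell\ge1+1/(24K)$.

In each case, $(1+\varepsilon)e\le\ell(f,x,y)$ for $\varepsilon=1/(24K)$. Summing over rounds and taking the best $k$, the loss $L_T$ of the class $\mathcal F^+$ satisfies $(1+\varepsilon)L_T\le\sum_t\ell(f,x_t,y_t)$. Now apply Theorem 1 to $\mathcal F^+$. ∎

The proof of Theorem 3 needs a geometric lemma, which adapts the net argument of Dudley (1974).

**Lemma 4.** *Let $z_1,\dots,z_n$ lie in the unit ball of $\mathbb R^D$, and let $0<\eta\le1$. If each $z_i$ with $i\geq2$ is at distance at least $\eta$ from the convex hull of its predecessors, then $n=O_D(\eta^{-(D+1)/2})$.*

*Proof.* Take a $\sqrt\eta$-net of the sphere of radius $3$, with $O_D(\eta^{-(D-1)/2})$ points. For $i\ge2$, choose a unit vector $v$ with $\langle v,z_i-z_j\rangle\ge\eta$ for all $j<i$. The ray from $z_i$ in direction $v$ meets the sphere after distance at least $2$. Let $c$ be a net point within $\sqrt\eta$ of the intersection, and let $s=\langle v,c-z_i\rangle\ge1$. Then
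$$\|c-z_i\|\le\sqrt{s^2+\eta}\le s+\eta/2,\qquad\|c-z_j\|\ge s+\eta\quad\text{for }j<i.$$
So adding $z_i$ lowers $\min_j\|c-z_j\|$ by at least $\eta/2$. This minimum stays in $[2,4]$, so each net point is used at most $4/\eta$ times. ∎

### Proof of Theorem 3

By Theorem 2, it suffices to bound $\mathrm{Sep}_T(\mathcal F_B^+,\mathcal G)$.

**The bounds involving $\log B$.** Take a $1/4$-net of the matrices $12KU$ in Frobenius norm, combine it with the $K$ offsets, and predict by the largest score. This gives a set $\mathcal N$ of classifiers with $\ln|\mathcal N|=O_{d,K}(\log B)$. On any separable sequence, one of them makes no mistakes.

Follow the plurality vote of the surviving classifiers. Whenever the vote is discovered to be wrong, discard those that cast it. Each discovery removes at least a fraction $1/K$ of the survivors, so there are at most $K\ln|\mathcal N|$ discoveries.

Without silent pairs every mistake is discovered, so $\mathrm{Sep}_T\le K\ln|\mathcal N|$. On a general graph, replace the vote by one of its in-neighbours with probability $T^{-1/2}$. This gives $\mathrm{Sep}_T\le\sqrt T(1+K\ln|\mathcal N|)$.

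**The bound $B^{d/2}$.** Keep a memory of observed examples. If only one label for $x_t$ keeps the memory separable, predict it. On separable data this prediction is correct. Otherwise, predict uniformly at random, and append $(x_t,y_t)$ if the label is observed, which has probability at least $1/K$. The expected number of mistakes is at most $K$ times the maximal length of the memory.

Let $x_1,\dots,x_n$ be the stored instances with a given label $y$, and let $B'=24KB$. When $x_i$ was stored, some other label $y'$ was possible. Subtract the score of $y'$ from that of $y$ for a predictor witnessing this. We obtain $w$ and $b$, with $\|w\|\le B'$ and $|b|\le2$, such that
$$\langle w,x_j\rangle+b\ge1\quad\text{for }j<i,\qquad\langle w,x_i\rangle+b\le-1.$$
In particular, at most one $x_i$ has norm below $1/B'$.

Group the other instances by the position and sign of a coordinate of largest magnitude, and by the power of two $s$ with $s/2<\|x_i\|_\infty\le s$. Here $1/(B'\sqrt d)\le s\le1$. Put $a_i=1/\|x_i\|_\infty\in[1/s,2/s)$. Within a group, the points $a_ix_i$ lie on one facet of $[-1,1]^d$, and for $j<i$,
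$$\langle w,a_jx_j-a_ix_i\rangle\ge(1-b)a_j+(1+b)a_i\ge a_i+a_j-2|a_i-a_j|\ge1/s.$$
Each of these points is therefore at distance at least $1/(B's)$ from the convex hull of its predecessors in the group.

After shrinking the facet by a factor $\sqrt d$, Lemma 4 with $D=d-1$ bounds the size of the group by $O_d((B's)^{d/2})$. Summing over $s$, the $2d$ facets and the $K$ labels bounds the length of the memory by $O_{d,K}(B^{d/2})$. ∎

## D Details of Section 5 (Lower bounds)

### Proof of Theorem 4

Let $y$ be silent for $z$, and let $\eta=6/B\le1/4$. Choose $\Omega_d(\eta^{-(d-2)/2})$ unit vectors $v\in\mathbb R^{d-1}$ with pairwise inner products at most $1-2\eta$. For each of them and each radius $r\in\{\frac12,\frac12+\eta,\dots\}\cap[\frac12,1]$, form the instance $x=(1,rv)/\sqrt2$. Order these $\Omega_d(B^{d/2})$ instances by increasing radius.

If $(r',v')$ precedes $(r,v)$, then $r'\langle v,v'\rangle\le r-\eta$. Hence the vector
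$$w=\frac{2\sqrt2}\eta\Big(r-\frac\eta2,\,-v\Big)$$
has inner product $-1$ with the instance of $(r,v)$, and at least $1$ with all earlier instances. Let $U$ have row $w$ for label $z$, row $-w$ for label $y$, and zero rows elsewhere. Then $\|U\|_F\le4\sqrt2/\eta\le B$. So every prefix is separable when its last instance is labelled $y$ and the others are labelled $z$. The sequence labelled $z$ throughout is separable too, using the single nonzero row $\sqrt2e_1$.

Let $n$ be the smaller of $\lfloor\sqrt T\rfloor$ and the number of instances. Present each of the first $n$ instances $n$ times, with label $z$. If every block costs the algorithm at least $1/2$, it makes at least $n/2$ mistakes in expectation. Otherwise, relabel a cheaper block as $y$ and stop after it. By Lemma 1(c), whose proof applies to any algorithm, that block costs at least $n/2$. Both sequences are separable, so the best predictor has zero surrogate loss. ∎

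### Proof of Theorem 5

Requesting each point once shows that $\mathrm{Sep}_T\le n$.

**(a)** Let $\kappa=8\varepsilon\le1/4$ and $r=\lfloor1/(32\kappa^3)\rfloor$. Give each point $i$ an independent uniform label $\theta_i\in\{1,2\}$. Present the point in a block of $r$ rounds, whose labels independently equal $\theta_i$ with probability $\frac12+\kappa$. Then $\mathbb EL_T\le nr(\frac12-\kappa)$.

Measure the expected loss of each round in excess of $\frac12-\kappa$. A request has excess at least $1/2$. Any prediction other than $\theta_i$ has excess at least $2\kappa$. Let $N_i$ be the expected number of requests in block $i$.

If $N_i>1/(32\kappa^2)$, the block has excess at least $r\kappa/2$. Otherwise, compare the laws of the transcript up to the end of the block under the two values of $\theta_i$. Each request in the block contributes at most $16\kappa^2$ to their relative entropy. Under one of the two laws, the expected number of requests is at most $N_i$. Pinsker's inequality then bounds their total variation distance by $1/2$. So each prediction in the block differs from $\theta_i$ with probability at least $1/4$, and the excess is again at least $r\kappa/2$.

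Summing over blocks gives $\Delta\ge nr(\kappa-\varepsilon)/2=\Omega(n/\varepsilon^2)$.

**(b)** Let $J=\lfloor\log_8T^{1/4}\rfloor-1\ge1$. In phase $j=1,\dots,J$, present each point in a block of $8^j\lceil\sqrt T\rceil$ rounds, always with label $1$. This sequence is separable and has length at most $T$. If each of its $nJ$ blocks causes at least $1/2$ mistakes in expectation, then $\Delta\ge nJ/2$.

Otherwise, there is a block, of length $r\ge8\sqrt T$, throughout which the algorithm predicts $1$ with probability greater than $1/2$. Relabel this block as $2$ and stop after it. The algorithm then makes at least $r/2$ mistakes in expectation. The classifier that gives label $2$ to this point alone errs only on the point's earlier blocks, so $L_T\le r/7$. Hence $\Delta\ge r/2-2r/7\ge\sqrt T\ge nJ$. ∎
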